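# When Consensus-Based Optimization Reaches Consensus: A Sharp First-Moment Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based optimization (CBO) is a derivative-free method in which noisy particles move toward their Gibbs-weighted mean. Whether the implemented algorithm, with independent noises and a fixed step size, brings its particles to a common point has remained largely open. We answer this question for large swarms, apart from the critical case. Let $R$ be the random factor by which one step multiplies a particle's distance to the current weighted mean. We prove that (a) if $\mathbb ER<1$, consensus occurs almost surely for every bounded, uniformly continuous perturbation of a smooth, strongly convex objective, and (b) if $\mathbb ER>1$, consensus has probability zero for every continuous objective. The required swarm size depends on neither the objective nor the temperature. Under the classical condition $\mathbb ER^2<1$, statement (a) holds for every swarm size.

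## 1 Introduction

CBO (Pinnau et al., 2017) minimizes a nonconvex function using only its values. Each particle drifts toward a weighted mean of the swarm and receives noise proportional to its distance from that mean. The method has been applied to neural network training and other learning problems (Carrillo et al., 2021). It is usually stopped once the particles agree.

The existing theory does not show that they ever will, except in restricted settings. Global convergence theorems compare the swarm with its mean-field limit on a finite horizon (Fornasier et al., 2024; Bonandin et al., 2025). Direct consensus theorems give all particles the same noise (Ha et al., 2021), or require the noise to vanish as the swarm grows (Ko et al., 2022). Byeon et al. (2024, Sec. 2.1) describe the consensus and convergence analysis of the standard particle system as largely open, and study a modified algorithm. This leaves a basic question:

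*At which noise levels does the standard CBO algorithm reach consensus?*

There are two difficulties. Far from consensus, the weighted mean can jump between leading particles or fall between two that are tied, so the swarm need not contract. Near consensus, one outlier can displace the mean enough to increase the noise of every other particle. We show that ties are too rare to prevent consensus, and that the outlier effect places the threshold at the *first* moment of $R$.

The paper makes three contributions.

1. We prove almost sure consensus for large swarms when $\mathbb ER<1$, and for all swarms when $\mathbb ER^2<1$ (Theorem 4.6). The objective may be nonsmooth and may have many global minimizers.
2. We prove that large swarms almost surely fail to reach consensus when $\mathbb ER>1$ (Theorem 5.2).
3. For a unique nondegenerate minimizer, we show that the limit point is near-optimal at low temperature, throughout the enlarged noise range (Corollary 4.7).

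## 2 Problem Setting

**Notation**: We write $|\cdot|$ for the Euclidean norm and $s_+=\max(s,0)$. For a tuple $y=(y_1,\dots,y_N)$, set $\|y\|_p=(\sum_i|y_i|^p)^{1/p}$ and $\bar y=N^{-1}\sum_i y_i$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. A prime denotes a quantity after one step. In one-step statements, the current state is fixed.

**The Algorithm**: Let $f:\mathbb R^d\to\mathbb R$ be continuous, $N\ge2$ and $\alpha>0$. A state $x=(x_1,\dots,x_N)$ determines

$$
w_i=\frac{e^{-\alpha f(x_i)}}{\sum_j e^{-\alpha f(x_j)}},\qquad m=\sum_iw_ix_i,\qquad y_i=x_i-m. \tag{1}
$$

One step of CBO is

$$
x_i'=x_i-\lambda\Delta t\,y_i+\sigma\sqrt{\Delta t}\,D(y_i)\xi_i,
$$

where the $\xi_i$ are standard Gaussian vectors, independent across particles and steps. The noise is *isotropic* if $D(y)=|y|I$ and *anisotropic* if $D(y)=\operatorname{diag}(y)$.

To treat both cases, split the coordinates into blocks $b$ of size $k$, with $k=d$ in the first case and $k=1$ in the second. Put $a=1-\lambda\Delta t$ and $\zeta=\sigma\sqrt{\Delta t}>0$. The chain then has the same law as

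$$
x_i'=m+z_i,\qquad z_i^b=a\,y_i^b+\zeta|y_i^b|\,\xi_i^b. \tag{2}
$$

We write $z_i^b=|y_i^b|u_i^b$, where $u_i^b=ae+\zeta\xi_i^b$ and $e$ is a unit vector along $y_i^b$ (arbitrary if $y_i^b=0$). The lengths $|u_i^b|$ are independent copies of

$$
R=|ae_1+\zeta\xi|,\qquad \xi\sim\mathcal N(0,I_k).
$$

We set $\theta=\mathbb ER$. The jump of the mean is $J=m'-m=\sum_iw_i'z_i$, so that $y_i'=z_i-J$.

Some of our statements allow the weights in (1) to be replaced by another *weight rule*, meaning a measurable map from states to probability vectors. Weights are *$\eta$-flat* if $|Nw_i-1|\le\eta$ for all $i$.

**Consensus**: We say that *consensus* occurs if all particles converge to one point $x_\infty\in\mathbb R^d$. It is *exponential* if the convergence is geometric, with a finite random prefactor. Initial states are deterministic; random ones are covered by conditioning.

## 3 Related Work

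**Mean-Field Theory**: Carrillo et al. (2018) prove mean-field consensus for well-prepared initial data. Fornasier et al. (2024) prove global convergence for a unique minimizer. Bonandin et al. (2025) obtain a mean-square error bound for (2) under $2\lambda>k\sigma^2$. Their constants depend on the horizon, so the bound does not decide whether a given swarm converges. Gerber et al. (2025) obtain uniform-in-time estimates under a noise restriction that depends on $\alpha$ and $f$. Fornasier et al. (2026) study long-time behavior for variants with nonvanishing noise.

**Finite Swarms**: With common noise, differences between particles satisfy a closed linear recursion (Ha et al., 2021). Independent noise destroys this structure, and the condition of Ko et al. (2022) forces the noise to zero as $N\to\infty$.

The closest work is Byeon et al. (2024), who replace $m$ by the best particle. The best value is then monotone, and they obtain consensus conditions independent of $N$. The inequality $\mathbb ER<1$ appears there as a sufficient hypothesis in a consensus criterion. For the weights (1), the best value is not monotone. To our knowledge, neither the sufficiency nor the sharpness of $\mathbb ER<1$ was known for these weights.

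**Multiplicative Growth**: Random multiplication combined with a small additive term produces power laws (Kesten, 1973). The exponent one has a special role when that term is tied to a population average (Gabaix, 1999; Bouchaud and Mézard, 2000). This gives intuition for our threshold, although the proofs do not use those results. They use a Foster–Lyapunov argument (Meyn and Tweedie, 2009), a theorem of Schoenberg (1938), and the inequality of Efron and Stein (1981).

## 4 Consensus Below the Threshold

We first show that a swarm with nearly equal weights is trapped with positive probability. We then show that the swarm has infinitely many chances to enter such a trap.

**Assumption 4.1 (Subcritical Noise).** Either $\|R\|_2<1$, in which case we set $p=2$, or there is $p\in(1,2]$ such that

$$
\|R\|_p+\zeta\sqrt k\,N^{1/p-1}<1 .
$$

**Remark**: This assumption implies $\theta<1$. Conversely, $\|R\|_p\to\theta$ as $p\downarrow1$. Hence, if $\theta<1$, it holds for all $N\ge N_0(a,\zeta,k)$. The first alternative reads $2\lambda-\lambda^2\Delta t>k\sigma^2$ and places no restriction on $N$.

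For a state $x$, define the radii $\rho_b=\max_i|y_i^b|$ and the boxes

$$
P_x(L)=\{v\in\mathbb R^d:\ |v^b-m^b|\le L\rho_b\text{ for every }b\}.
$$

**Proposition 4.2 (Trapping).** *Under Assumption 4.1, there are constants $\eta,C>0$ and a positive function $\pi_0(\cdot)$, depending only on $(d,k,N,a,\zeta)$, such that the following holds for every weight rule. Suppose that every configuration contained in $P_x(\varepsilon)$ has $\eta$-flat weights. Start from $x$, and let $T$ be the first time $t\ge1$ at which some particle is outside $P_x(\varepsilon)$. Then:*

1. *$\mathbb P(T=\infty)\ge\pi_0(\varepsilon)$, and exponential consensus occurs almost surely on $\{T=\infty\}$.*
2. *For every $L>0$, with probability at least $1-C/L$, all particles lie in $P_x(L)$ at all times $1\le t\le T$.*

*Proof Sketch*: With flat weights, the jump $J$ is nearly an average of independent centered terms. Its contribution to $\|y'\|_p$ has relative size $N^{1/p-1}$. The swarm therefore contracts, and its total path length is summable. Appendix B.1 gives the details.

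**Corollary 4.3 (Consensus or Escape).** *Under Assumption 4.1, for every continuous $f$ and every $\alpha>0$, almost surely either exponential consensus occurs or $\max_i|x_i(t)|\to\infty$.*

To exclude escape, we restrict the objective at infinity.

**Assumption 4.4 (Confinement).** We have $f=g+h$, where $h$ is bounded and uniformly continuous, and $g$ is $\kappa$-strongly convex with $H$-Lipschitz gradient.

**Remark**: This covers the Rastrigin function and any bounded, uniformly continuous loss with weight decay. It also covers every continuous function that agrees with a positive definite quadratic outside a compact set.

Let $G=\min_i g(x_i)$. We use Assumption 4.4 only through the properties of $g$ and two immediate consequences for the weights.

- **(W1)** There are $C_0,\beta>0$ such that $w_i\le C_0e^{-\beta(g(x_i)-G)}$ for all $i$.
- **(W2)** For every $\eta>0$ there is $\delta>0$ such that the weights are $\eta$-flat whenever $|x_i-x_j|+|g(x_i)-g(x_j)|\le\delta$ for all $i,j$.

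We measure the size of the swarm by

$$
V=\sum_iw_i|y_i|^2,\qquad U=\sum_{i,b}|y_i^b|,\qquad B=\sum_b|\nabla_bg(m)|\,\rho_b .
$$

**Proposition 4.5 (Recurrence).** *Suppose that $\theta<1$ and the weight rule satisfies (W1). There are $C_1\ge H/2$ and $K<\infty$, depending only on $(d,k,N,a,\zeta,\kappa,H,C_0,\beta)$, such that*

$$
W=g(m)-\min g+C_1V+U
$$

*satisfies $\mathbb EW'\le W-1$ at every state outside $\mathcal K=\{U+B\le K\}$.*

*Proof Sketch*: The value $g(m)$ can rise substantially in expectation only when $V$ is large, that is, when distant particles share the weight. Independent noise makes such ties unlikely. Large jumps of $m$ are controlled by the expected improvement in $g$. Without large jumps, $U$ contracts by the factor $\theta$. Appendix B.3 gives the details.

Combining trapping and recurrence gives our first main result.

**Theorem 4.6 (Almost Sure Consensus).** *Under Assumptions 4.1 and 4.4, for every $\alpha>0$ and every initial state, CBO reaches exponential consensus almost surely.*

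The function $W$ also controls the location of the limit.

**Corollary 4.7 (Location of the Limit).** *Suppose that Assumption 4.1 holds. Let $f$ be continuous, of class $C^2$ near $x^*$, and such that $f(x)-f(x^*)\ge c|x-x^*|^2$ for some $c>0$ and all $x$. There is $\varepsilon_0(f)>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every initial state with a unique best particle,*

$$
\liminf_{\alpha\to\infty}\mathbb P\big(\text{consensus occurs and } f(x_\infty)\le f(x^*)+\varepsilon\big)\ \ge\ 1-\frac{\min_if(x_i(0))-f(x^*)}{\varepsilon}.
$$

*Proof Sketch*: Rescale space by $\sqrt\alpha$, which makes the constants above independent of $\alpha$. Then apply a maximal inequality to $W$. Appendix B.5 gives the details.

**Discussion**: If the initial particles are drawn independently from a density whose support contains $x^*$, the right-hand side tends to one as $N\to\infty$. The conclusion concerns the limit of the iterates at a fixed step size, and it allows $\mathbb ER^2>1$.

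## 5 No Consensus Above the Threshold

Any convergent swarm eventually has flat weights. It therefore suffices to show that a swarm with flat weights expands. Growth of a positive moment would not be enough, since rare trajectories could account for it. We show that a negative moment contracts.

Fix one block and omit its index. For $0<p<1$, define

$$
S(y)=\sum_i|y_i|^p,\qquad \mathcal E(y)=\sum_{i,j}|y_i-y_j|^p,\qquad Q(y)=\mathbb E\,\mathcal E(z),
$$

where $z$ is obtained from $y$ by (2). Translation invariance gives $\mathcal E(y')=\mathcal E(z)$.

**Proposition 5.1 (Expansion).** *Suppose that $\theta>1$. There are $p\in[1/2,1)$, $\gamma<1$ and $N_1$, depending only on $(a,\zeta,k)$, such that for every $N\ge N_1$, every weight rule and every state with $y\ne0$,*

$$
\mathbb E\Big[Q(y')^{-1/2}\,\mathbf 1\{w'\text{ is }N^{-1}\text{-flat}\}\Big]\le\gamma\,Q(y)^{-1/2}.
$$

*Proof Sketch*: Up to a small error, independent noise creates at least as much expected pairwise energy as common noise, which multiplies it by $\mathbb ER^p>1$. If no particle dominates $S$, the energy concentrates around its expectation. If one particle dominates, it shifts $m$ by about $1/N$ of its own distance. This changes all $N$ offsets and multiplies $S$ by about $N^{1-p}$. Appendix B.6 gives the details.

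**Theorem 5.2 (Failure of Consensus).** *Suppose that $\theta>1$ and $N\ge N_1(a,\zeta,k)$. For every continuous $f$, every $\alpha>0$ and every initial state whose particles are not all equal, consensus has probability zero.*

**Discussion**: Under Assumption 4.4, for large swarms started away from consensus, Theorems 4.6 and 5.2 give

$$
\mathbb P(\text{consensus})=\begin{cases}1&\text{if }\mathbb ER<1,\\0&\text{if }\mathbb ER>1.\end{cases}
$$

This boundary lies strictly between the mean-square boundary $\mathbb ER^2=1$ and the boundary $\mathbb E\log R=0$ for one particle with $m$ held fixed. For small steps,

$$
\mathbb ER=1-\Big(\lambda-\frac{k-1}{2}\sigma^2\Big)\Delta t+o(\Delta t).
$$

The difference from the classical condition is especially large for anisotropic noise. With $\lambda=1$ and $\Delta t=0.01$, the mean-square boundary is $\sigma\approx1.41$, while $\mathbb ER=1$ at $\sigma\approx5.09$.

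## 6 Discussion

For a large swarm and a confining objective, consensus is decided by one scalar that can be computed from the algorithm's parameters. The objective and the temperature affect when and where the swarm settles, but they do not move the threshold.

**Limitations and Future Work**: We do not treat the critical case $\mathbb ER=1$, and we do not locate the exact threshold for small $N$. Our values of $N_0$ and $N_1$ grow quickly near criticality. The proof gives no practical bound on the time before trapping, because $\pi_0$ can be extremely small when $N$ is large. Without Assumption 4.4, Corollary 4.3 leaves open the possibility of escape to infinity. Random batches and the continuous-time system also remain to be treated.

## Appendix A: Helpful Lemmas

**Lemma A.1 (Contraction).** *Under Assumption 4.1, there are $\eta>0$ and $\gamma\in(0,1)$ such that, for every block $b$ and every state with $\eta$-flat weights,*

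$$
\mathbb E\big[\|y'^b\|_p\,\mathbf 1\{w'\text{ is }\eta\text{-flat}\}\big]\le\gamma\|y^b\|_p .
$$

*Proof.* Omit $b$. If $w'$ is flat, Hölder's inequality gives

$$
|J-\bar z|\le\frac\eta N\sum_i|z_i|\le\eta N^{-1/p}\|z\|_p .
$$

Hence $\|y'\|_p\le\|z-\bar z\|_p+\eta\|z\|_p$. Also, $\mathbb E\|z\|_p\le\|R\|_p\|y\|_p$ by Jensen's inequality.

In the first alternative of Assumption 4.1, we have $\|z-\bar z\|_2\le\|z\|_2$. We may then take $\gamma=(1+\eta)\|R\|_2$.

In the second, use $\|z-\bar z\|_p\le\|z\|_p+N^{1/p}|\bar z|$ and

$$
\bar z=a\bar y+\frac\zeta N\sum_i|y_i|\xi_i .
$$

Since $\sum_iw_iy_i=0$ and $w$ is flat, $|\bar y|\le\eta N^{-1/p}\|y\|_p$. The noise term has $L^2$ norm $\zeta\sqrt k\|y\|_2/N\le\zeta\sqrt k\|y\|_p/N$. We may therefore take

$$
\gamma=(1+\eta)\|R\|_p+|a|\eta+\zeta\sqrt k\,N^{1/p-1}.
$$

In both cases $\gamma<1$ for small $\eta$. ∎

In the next three lemmas we assume (W1). Positive constants $c,C$ depend only on the parameters listed in Proposition 4.5. Define the improvement and its mean by

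$$
\Gamma=(g(m)-G')_+,\qquad\bar\Gamma=\mathbb E\Gamma .
$$

By convexity, (W1) and the bound $se^{-\beta s}\le1/\beta$, every state satisfies

$$
g(m)\le\sum_iw_ig(x_i)\le G+C. \tag{3}
$$

**Lemma A.2 (Noise Breaks Ties).** *We have $\mathbb EV'\le C(1+\bar\Gamma^{1/2})$.*

*Proof.* First,

$$
V'=\frac12\sum_{i\ne j}w_i'w_j'|z_i-z_j|^2\le2\sum_iw_i'(1-w_i')|z_i|^2 .
$$

Let $G'_{-i}=\min_{j\ne i}g(x_j')$. If $g(x_i')\ge G'_{-i}$, apply (W1) to $w_i'$. Otherwise apply it to each of the other weights. In both cases,

$$
w_i'(1-w_i')\le Ce^{-\beta|g(x_i')-G'_{-i}|}.
$$

Condition on all particles other than $i$. The vector $u_i\in\mathbb R^d$ is Gaussian with covariance $\zeta^2I$ and bounded mean, so its density is at most $Ce^{-|u|^2/(4\zeta^2)}$. Use polar coordinates $u_i=s\omega$. Then $z_i=sv$, where $v^b=|y_i^b|\omega^b$. Set

$$
\varphi(s)=g(m+sv)-G'_{-i},\qquad\chi(s)=s^{d-1}e^{-s^2/(4\zeta^2)}.
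$$

We claim that, uniformly in $\omega$,

$$
\int_0^\infty s^2|v|^2e^{-\beta|\varphi(s)|}\chi(s)\,ds\le C\Big(1+\sqrt{\varphi(0)_+}\Big). \tag{4}
$$

We may assume $v\neq0$. Writing $\dot\varphi=d\varphi/ds$, strong convexity gives

$$
\tfrac\kappa2s^2|v|^2\le\varphi(0)-\varphi(s)+s\dot\varphi(s).
$$

Considering separately whether $\varphi(0)_+\le\kappa s^2|v|^2/4$ or not, we obtain

$$
s^2|v|^2\le C\Big(|\varphi(s)|+s|\dot\varphi(s)|+s|v|\sqrt{\varphi(0)_+}\Big).
$$

The function $\chi$ is integrable and $s\chi(s)$ is bounded. The three terms are therefore controlled by the following bounds.

- We have $|\varphi|e^{-\beta|\varphi|}\le1/\beta$.
- Since $\varphi$ has at most two intervals of monotonicity, $\int|\dot\varphi|e^{-\beta|\varphi|}\,ds\le4/\beta$.
- Since $\dot\varphi$ increases at rate at least $\kappa|v|^2$, the set $\{|\dot\varphi|<|v|\}$ has length at most $2/(\kappa|v|)$. Hence $\int|v|e^{-\beta|\varphi|}\,ds\le2/\kappa+4/\beta$.

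This proves (4). Finally, $\varphi(0)_+=(g(m)-G'_{-i})_+\le\Gamma$. Integrate over $\omega$ and the other particles, sum over $i$, and apply Jensen's inequality. ∎

**Lemma A.3 (Selection).** *We have*

$$
\mathbb EG'-g(m)\le CV-c\bar\Gamma\qquad\text{and}\qquad B\le C(\bar\Gamma+U^2).
$$

*Proof.* Write $g(x_i')-g(m)=\ell_i+q_i$, where $\ell_i=\nabla g(m)\cdot z_i$ and $0\le q_i\le H|z_i|^2/2$. Then $\mathbb Eq_i\le C|y_i|^2$. Define the seminorm

$$
\|v\|_*=\Big(\sum_b|\nabla_bg(m)|^2|v^b|^2\Big)^{1/2}.
$$

The $\ell_i$ are independent Gaussians with standard deviations $\zeta\|y_i\|_*$. Their means satisfy $|\mathbb E\ell_i|\le|a|\sqrt d\,\|y_i\|_*$ and $\sum_iw_i\mathbb E\ell_i=0$.

Let $A=\sum_iw_ig(x_i')-G'\ge0$, where the weights are those *before* the step. Then

$$
\mathbb EG'-g(m)\le CV-\mathbb EA. \tag{5}
$$

We have $2A\ge\sum_{i\ne j}w_iw_j|g(x_i')-g(x_j')|$. For $i\ne j$, we also have $\mathbb E|\ell_i-\ell_j|\ge\sqrt{2/\pi}\,\zeta\|y_i\|_*$. Therefore

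$$
\sum_iw_i(1-w_i)\|y_i\|_*\le C(\mathbb EA+V).
$$

Label the particles so that $w_1$ is largest. Then $w_j\le1/2$ for $j\ne1$, and $w_1y_1=-\sum_{j\ne1}w_jy_j$. It follows that

$$
\sum_iw_i\|y_i\|_*\le2\sum_{j\neq1}w_j\|y_j\|_*\le4\sum_jw_j(1-w_j)\|y_j\|_* .
$$

Since $q_i\ge0$, we have $\Gamma\le A+|\sum_iw_i\ell_i|$. The last sum is centered, so

$$
\bar\Gamma\le\mathbb EA+\zeta\sum_iw_i\|y_i\|_*\le C(\mathbb EA+V).
$$

Substituting into (5) proves the first assertion.

For the second, the mean of $\ell_i$ is at most a constant times its standard deviation. Hence $\mathbb E(-\ell_i)_+\ge c\|y_i\|_*$. Since $\Gamma\ge(-\ell_i)_+-q_i$, we get $\|y_i\|_*\le C(\bar\Gamma+U^2)$. Now use $B\le d\max_i\|y_i\|_*$. ∎

**Lemma A.4 (Jumps).** *We have $\mathbb E|J|^2\le C(1+V+\bar\Gamma)$.*

*Proof.* Strong convexity at the midpoint of $m$ and $x_i'$ gives

$$
\frac\kappa8|z_i|^2\le\frac12\big(g(x_i')-g(m)\big)+\big(g(m)-g(m+z_i/2)\big)_+ .
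$$

Multiply by $w_i'$ and sum. Using $|J|^2\le\sum_iw_i'|z_i|^2$ and (3),

$$
\frac\kappa8|J|^2\le\frac12\big(G'-g(m)\big)+C+\sum_i\big(g(m)-g(m+z_i/2)\big)_+ .
$$

The first term has expectation at most $CV$ by Lemma A.3. The Gaussians $u_i/2$ and $u_i$ have bounded means and covariances $\zeta^2I/4$ and $\zeta^2I$. So the density of the former is at most $C$ times that of the latter. Each remaining summand therefore has expectation at most $C\,\mathbb E(g(m)-g(m+z_i))_+\le C\bar\Gamma$. ∎

## Appendix B: Proofs

Throughout, $\mathcal F_t$ denotes the history of the chain up to time $t$.

### B.1 Proof of Proposition 4.2

Take $\eta$ and $\gamma$ from Lemma A.1. Blocks with $\rho_b=0$ never move, so we ignore them.

Let $M=\max_{i,b}|u_i^b|$ for the first step. Its law does not depend on $x$, it has finite mean, and it gives positive probability to every interval $(0,\varepsilon')$. At time one, all particles and their weighted mean lie in $P_x(M)$. Thus $\|y^b(1)\|_p\le2NM\rho_b$.

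Let $\tau$ be the first time $t\ge1$ at which the weights are not $\eta$-flat. By hypothesis, $T\le\tau$. Iterating Lemma A.1 gives

$$
\mathbb E\big[\|y^b(t)\|_p\mathbf 1\{t<\tau\}\mid\mathcal F_1\big]\le2NM\rho_b\gamma^{t-1}.
$$

By (2), the displacement $D_t^b=\max_i|x_i^b(t+1)-x_i^b(t)|$ has conditional mean at most $C\|y^b(t)\|_p$ given $\mathcal F_t$. Hence

$$
\Lambda=\sum_b\frac1{\rho_b}\sum_{1\le t<\tau}\gamma^{-t/2}\big(\|y^b(t)\|_p+D_t^b\big)
$$

satisfies $\mathbb E[\Lambda\mid\mathcal F_1]\le CM$.

All particles lie in $P_x(M+\Lambda)$ at all times $1\le t\le\tau$. Markov's inequality proves item 2.

If $M+\Lambda\le\varepsilon$, then $T=\infty$. On $\{M\le\varepsilon/(4C+2)\}$, this has conditional probability at least $1/2$, which gives $\pi_0(\varepsilon)>0$. On $\{T=\infty\}$ we have $\tau=\infty$. Since $\Lambda<\infty$ almost surely, both the displacements and the offsets decay geometrically. This is exponential consensus. ∎

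### B.2 Proof of Corollary 4.3

Let $\mathcal C$ be the event of exponential consensus. By the Markov property and Lévy's zero–one law,

$$
\mathbb P_{x(t)}(\mathcal C)=\mathbb P(\mathcal C\mid\mathcal F_t)\longrightarrow\mathbf 1_{\mathcal C}\quad\text{almost surely}. \tag{6}
$$

Fix an integer $n$. Since $f$ is uniformly continuous on compact sets, a single $\varepsilon$ satisfies the hypothesis of Proposition 4.2 for all states with $\max_i|x_i|\le n$. At these states, $\mathbb P_x(\mathcal C)\ge\pi_0(\varepsilon)$. By (6), $\mathcal C$ holds almost surely on the event that such states are visited infinitely often. Take the union over $n$. ∎

### B.3 Proof of Proposition 4.5

We have $U'\le\sum_{i,b}|z_i^b|+N\sqrt d\,|J|$, and the sum on the right has mean $\theta U$. Lemmas A.2–A.4 and (3) now give

$$
\begin{aligned}
\mathbb Eg(m')&\le g(m)+C(1+V)-c\bar\Gamma,\\
\mathbb EV'&\le C(1+\bar\Gamma^{1/2}),\\
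\mathbb EU'&\le\theta U+C(1+V+\bar\Gamma^{1/2}).
\end{aligned}
$$

Choose $C_1\ge\max(2C,H/2)$. The terms in $V$ then contribute nonpositively to $\mathbb EW'-W$. Absorbing $\bar\Gamma^{1/2}$ by Young's inequality, we obtain

$$
\mathbb EW'-W\le C_2-c_2(\bar\Gamma+U)
$$

for positive constants $C_2,c_2$. Since $B\le C(\bar\Gamma+U^2)$, the right-hand side is at most $-1$ whenever $U+B$ exceeds a sufficiently large constant $K$. ∎

### B.4 Proof of Theorem 4.6

We prove the theorem for any weight rule satisfying (W1) and (W2).

By Proposition 4.5 and optional stopping, the expected hitting time of $\mathcal K$ from a state $x$ is at most $W(x)$. So $\mathcal K$ is visited infinitely often almost surely.

For $x\in\mathcal K$ and $v\in P_x(L)$,

$$
|v-m|\le LK,\qquad|g(v)-g(m)|\le LK+\tfrac H2L^2K^2. \tag{7}
$$

By (W2), a single $\varepsilon_1>0$ satisfies the hypothesis of Proposition 4.2 for all $x\in\mathcal K$. Thus $\mathbb P_x(\mathcal C)\ge\pi_0(\varepsilon_1)$ on $\mathcal K$, and (6) gives $\mathbb P(\mathcal C)=1$. ∎

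### B.5 Proof of Corollary 4.7

**A maximal inequality.** In the setting of Appendix B.4, we claim that for every $\delta>0$ there is $C_\delta$ such that

$$
\mathbb P\Big(\sup_tW(t)\ge s\Big)\le\frac{W(0)+C_\delta}{s}+\delta\qquad\text{for all }s>0. \tag{8}
$$

Here $C_\delta$ depends only on $\delta$, the parameters in Proposition 4.5, and the modulus in (W2).

Whenever the chain is at a state $x\in\mathcal K$ and no trial is running, start a *trial*. End it at the first later time when some particle is outside $P_x(\varepsilon_1)$. Each trial lasts forever with conditional probability at least $\pi_0=\pi_0(\varepsilon_1)$.

Choose $n$ with $(1-\pi_0)^n\le\delta/2$. Then choose $L$ with $nC/L\le\delta/2$, where $C$ is from Proposition 4.2. Let $\iota$ be the first time at which the $n$-th trial ends or a step of a trial takes a particle outside that trial's box $P_x(L)$. Then $\mathbb P(\iota<\infty)\le\delta$.

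By (7), every configuration in $P_x(L)$ has $W\le W(x)+C_3(L+L^2)$ for a constant $C_3$. Set $C_\delta=nC_3(L+L^2)$. Call a step *free* if it belongs to no trial, and define

$$
Z_t=W(0)+C_\delta+\sum_{\substack{j<t\wedge\iota\\ \text{step } j\to j+1\text{ free}}}\big(W(j+1)-W(j)\big).
$$

For $t<\iota$, we have $Z_t\ge W(t)\ge0$. The step arriving at $\iota$ is not free, so $Z$ stays nonnegative. Free steps start outside $\mathcal K$, so $Z$ is a supermartingale. The maximal inequality for nonnegative supermartingales gives (8).

**A convex comparison function.** Assume $x^*=0$ and $f(0)=0$. Quadratic growth makes $q(x)=\frac12x^\top\nabla^2f(0)x$ positive definite. Let $\psi$ be a smooth, compactly supported cutoff equal to one near zero, and set

$$
g(x)=q(x)+\psi(x/r)\big(f(x)-q(x)\big).
$$

The Hessian of the second term tends to zero uniformly as $r\to0$. Fix $r$ small enough that $g$ is strongly convex with Lipschitz gradient. Then $g=f$ near zero, $\min g=0$, and $f\ge c_1g$ for some $c_1\in(0,1]$. Choose $\varepsilon_0$ so that $f=g$ on $\{g\le2\varepsilon_0/c_1\}$.

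Consider the weight rule that uses (1) when $G\le\varepsilon_0$, and weights proportional to $e^{-\alpha g(x_i)}$ otherwise. If $G\le\varepsilon_0$, a particle attaining $G$ has $f$-value $G$. Every particle then satisfies either $f(x_i)=g(x_i)$ or

$$
f(x_i)-G\ge c_1g(x_i)-\varepsilon_0\ge\tfrac{c_1}2g(x_i).
$$

So this rule always satisfies $w_i\le e^{-\alpha c_1(g(x_i)-G)/2}$.

**Rescaling.** Multiply all positions by $\sqrt\alpha$, which preserves (2), and replace $g$ by $g_\alpha(x)=\alpha g(x/\sqrt\alpha)$. The constants $\kappa$ and $H$ are unchanged, and (W1) holds with $C_0=1$ and $\beta=c_1/2$.

If $\alpha\ge1/\varepsilon_0$ and the values $g_\alpha(x_i)$ differ by at most one, the weights are proportional to $e^{-g_\alpha(x_i)}$ in both branches of the rule. Hence (W2), and therefore (8), hold uniformly in large $\alpha$.

Let $f_0=\min_if(x_i(0))$. We may assume $f_0<\varepsilon$. The best initial particle then lies where $f=g$, so the initial weights are those of (1). They concentrate on that particle as $\alpha\to\infty$. Since $V$ scales by $\alpha$ and $U$ by $\sqrt\alpha$, the rescaled function satisfies $W(0)/\alpha\to f_0$. Taking $s=\alpha\varepsilon$ in (8) and then letting $\delta\to0$ gives

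$$
\limsup_{\alpha\to\infty}\mathbb P\Big(\sup_tW(t)\ge\alpha\varepsilon\Big)\le f_0/\varepsilon .
$$

Finally, $\min_i g_\alpha(x_i)\le g_\alpha(m)+HV/2\le W$ in the rescaled variables. On $\{\sup_tW(t)<\alpha\varepsilon\}$, the modified chain therefore coincides with CBO at all times. It reaches consensus almost surely by Appendix B.4. In the original variables, its limit on this event satisfies $f(x_\infty)=g(x_\infty)\le\varepsilon$. ∎

### B.6 Proof of Proposition 5.1

Choose $p\in[1/2,1)$ with $\mu=\mathbb ER^p>1$. In this proof, constants depend only on $(a,\zeta,k,p)$, and in particular **not on $N$**. Write $r_i=|y_i|$, $r_*=\max_ir_i$ and $S=S(y)$. We use $|v_1+v_2|^p\le|v_1|^p+|v_2|^p$ throughout.

**Step 1: Comparison and a negative moment.** For $i\ne j$ with $r_i+r_j>0$, set

$$
Y_{ij}=\frac{|z_i-z_j|}{(r_i^2+r_j^2)^{1/2}},\qquad c_{ij}=(r_i^2+r_j^2)^{p/2}.
$$

Each $Y_{ij}$ is the length of a Gaussian vector with covariance $\zeta^2I$, so $\mathbb P(Y_{ij}\le s)\le Cs$. Hence $\mathbb EY_{ij}^p\ge c$ and, since $p<1$, $\mathbb EY_{ij}^{-p}\le C$.

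We have $\mathcal E(z)=\sum c_{ij}Y_{ij}^p$, with $\sum c_{ij}\ge(N-1)S$. Also $\mathcal E(z)\le2NS(z)$. Therefore

$$
cNS(y)\le Q(y)\le CNS(y). \tag{9}
$$

Jensen's inequality gives $\mathcal E(z)^{-1}\le(\sum c_{ij})^{-2}\sum c_{ij}Y_{ij}^{-p}$. Thus

$$
\mathbb E\big[Q(y)/\mathcal E(z)\big]\le C. \tag{10}
$$

**Step 2: Comparison with common noise.** The kernel $|v-\tilde v|^p$ is conditionally negative definite for $0<p\le2$ (Schoenberg, 1938). In particular, any two $N$-tuples $v,\tilde v$ satisfy

$$
2\sum_{i,j}|v_i-\tilde v_j|^p\ge\mathcal E(v)+\mathcal E(\tilde v).
$$

Let $M$ and $\tilde M$ be independent copies of $aI+\zeta\Xi$, where $\Xi$ is a $k\times k$ matrix of independent standard Gaussians. For a fixed vector $v$, the vector $Mv$ has the law of $av+\zeta|v|\xi$. Applying the inequality to $(My_i)$ and $(\tilde My_i)$ and taking expectations gives

$$
\sum_{i,j}\mathbb E|My_i-\tilde My_j|^p\ge\mu\,\mathcal E(y).
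$$

The off-diagonal terms sum to $Q(y)$, and the diagonal terms sum to at most $CS(y)$. So $Q(y)\ge\mu\mathcal E(y)-CS(y)$ for every tuple $y$.

Let $F$ be the event that $w'$ is $N^{-1}$-flat. Since $y_i'=\sum_jw_j'(y_i'-y_j')$, we have $S(y')\le(2/N)^p\mathcal E(y')$ on $F$. Put $\nu=\mu^{1/3}>1$. For large $N$, it follows that

$$
Q(y')\ge\nu^2\mathcal E(y')=\nu^2\mathcal E(z)\qquad\text{on }F. \tag{11}
$$

**Step 3: Growth with high probability.** Let $L=N^{(1-p)/4}$ and $F_0=F\cap\{Q(y')<\nu Q(y)\}$. We show that $\mathbb P(F_0)\le C/L$ for large $N$.

*Case 1: $r_*^p\le S/L^2$.* Replacing $z_i$ by an independent copy $\tilde z_i$ changes $\mathcal E(z)$ by at most $2N|z_i-\tilde z_i|^p$. The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes. Together with (9), this gives

$$
\operatorname{Var}\mathcal E(z)\le CN^2\sum_ir_i^{2p}\le CN^2r_*^pS\le C\,Q(y)^2/L^2 .
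$$

By (11), $F_0$ implies $\mathcal E(z)<Q(y)/\nu$. Chebyshev's inequality gives $\mathbb P(F_0)\le C/L^2$.

*Case 2: $r_*^p>S/L^2$.* Each coordinate of $\bar z$ is Gaussian with standard deviation at least $\zeta r_*/N$. Hence, outside an event of probability at most $CL^{-1/p}\le C/L$,

$$
N|\bar z|^p\ge\frac NL\Big(\frac{r_*}N\Big)^p\ge LS .
$$

By Markov's inequality, $S(z)\le LS/4$ outside an event of probability at most $4\mu/L$.

On $F$, we have $|J-\bar z|\le N^{-2}\sum_i|z_i|$. Since $p\ge1/2$, this gives $N|J-\bar z|^p\le S(z)$. Now $\bar z=z_i-y_i'-(J-\bar z)$. Taking $p$-th powers of norms and summing over $i$, we find that on $F$, outside the two exceptional events,

$$
S(y')\ge N|\bar z|^p-2S(z)\ge LS/2 .
$$

By (9), $Q(y')\ge cL\,Q(y)\ge\nu Q(y)$ for large $N$. So $\mathbb P(F_0)\le C/L$ in this case too.

**Step 4: Conclusion.** By the Cauchy–Schwarz inequality, (10) and (11),

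$$
\mathbb E\Big[\Big(\frac{Q(y)}{Q(y')}\Big)^{1/2}\mathbf 1_F\Big]
\le\nu^{-1/2}+\mathbb P(F_0)^{1/2}\Big(\mathbb E\frac{Q(y)}{\mathcal E(z)}\Big)^{1/2}
\le\nu^{-1/2}+CL^{-1/2}.
$$

For all sufficiently large $N$, this is at most $\gamma=(1+\nu^{-1/2})/2<1$. ∎

### B.7 Proof of Theorem 5.2

Choose a block in which the initial particles are not all equal. By (10), $y(t)\ne0$ in that block for all $t$ almost surely.

For an integer $n$, let $F_n$ be the event that the weights are $N^{-1}$-flat at all times after $n$. Iterating Proposition 5.1 gives

$$
\mathbb E\big[Q(y(t))^{-1/2}\mathbf 1_{F_n}\mid\mathcal F_n\big]\le\gamma^{t-n}Q(y(n))^{-1/2}\qquad(t\ge n).
$$

The right-hand side is summable in $t$. Hence $Q(y(t))\to\infty$ almost surely on $F_n$.

If consensus occurs, continuity of $f$ makes every weight converge to $1/N$, so some $F_n$ occurs. But consensus also gives $y(t)\to0$, and then $Q(y(t))\to0$ by (9). The consensus event is therefore contained in a countable union of null sets. ∎
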